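# Beyond the Magnitude: How Many Noise Statistics Determine Nonuniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonuniformity, the disagreement among training samples, is measured in two ways. One uses per-sample Hessians and governs the linear stability of SGD. The other uses the covariance $C(\theta)$ of per-sample gradients, of which one usually sees only a summary such as the trace or the diagonal. We ask how much of the gradient noise must be observed before it determines the Hessian-based quantity. The answer is one scalar statistic per sample, whatever the number of parameters. Specifically, fix any $m$ independent linear statistics of $C(\theta)$ from which the trace can be computed. For generic smooth losses on $n\le m$ samples, the full gradient covariance and the Hessian covariance are rational functions of finitely many derivatives of these statistics. For $n>m$, their entire Taylor series are generically compatible with arbitrarily large Hessian-based nonuniformity. In particular, per-coordinate gradient variances generically determine nonuniformity exactly when the model has at least as many parameters as samples.

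## 1 Introduction

Sharpness alone does not decide which minima stochastic gradient descent (SGD) can reach. Wu, Ma, and E (2018) identified a second quantity, nonuniformity, built from the spread of the per-sample Hessians. Because it is expensive, Zhou et al. replace it by two features of the gradient covariance matrix (GCM): its magnitude, given by the trace, and its structure, given by the noise energy along chosen directions. Their algorithm uses the trace, and their implicit bias analysis uses a diagonal GCM.

This raises the question of what the replacement loses. Existing comparisons of noise and curvature study alignment or approximate proportionality at a given parameter (Wang and Wu 2023; Zhang, Yang, and Tu 2026). They do not say whether a few noise statistics, known as functions of the parameters, determine the rest.

The question is geometric. The GCM is the metric induced by the map from parameters to centered losses; see Fioresi, Chaudhari, and Soatto (2019) for a related use of it as a metric. When the whole matrix is observed, recovering the map is the rigidity problem for isometric immersions (Gromov 2017; Han and Lewicka 2023). In dimension $d$, Berger, Bryant, and Griffiths (1983) proved generic rigidity in codimension up to about $d$, and finite dimensionality of deformations in codimension up to $(d-1)(d-2)/2$. Their method rests on the Gauss equations and uses all $d(d+1)/2$ entries of the metric.

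The full matrix is a special case of our results, but our contribution concerns partial observation. Then no curvature tensor is available, and the map need not be an immersion. Existence theorems are known for some partially prescribed metrics (D'Ambra, De Leo, and Loi 2011), but we know of no general uniqueness theorem. We prove the following.

- With $m\ge n$ statistics, the covariances between derivatives of the per-sample losses are given by rational formulas (Theorem 1). The centered losses are generically determined up to a rigid motion (Theorem 2).
- The threshold is exact. With $m<n$ statistics, the Hessian-based nonuniformity generically admits no upper bound in terms of their Taylor series (Theorem 3).
- The statistics themselves need not be generic. We therefore obtain exact thresholds for the layerwise, diagonal and Kronecker summaries used by optimizers (Section 4).

## 2 Preliminaries

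### 2.1 Notations

Let $\Theta\subseteq\mathbb R^d$ be open and connected, with $d\ge2$. A *family* consists of $n\ge2$ smooth per-sample losses $\ell_1,\dots,\ell_n$ on $\Theta$, with mean $L$. Covariances are taken over a uniformly random sample index. The $K$-jet $j^Kg(\theta)$ lists the derivatives of $g$ at $\theta$ of order at most $K$.

### 2.2 Two Kinds of Nonuniformity

The GCM and the Hessian-based nonuniformity $s$ are
$$C(\theta)=\frac1n\sum_i\nabla(\ell_i-L)\nabla(\ell_i-L)^\top,$$
$$\Sigma(\theta)=\frac1n\sum_i\big(\nabla^2(\ell_i-L)\big)^2,\qquad s(\theta)=\lambda_{\max}(\Sigma(\theta))^{1/2}.$$
A batch size $b<n$ multiplies $C$ by the known constant $\hat\alpha=(n-b)/(b(n-1))$. We consider $s$ at all parameters, not only at minima.

Put $N=n-1$, and let the columns of $O\in\mathbb R^{n\times N}$ be an orthonormal basis of the vectors with sum zero. The *centered loss map* is $f=n^{-1/2}O^\top(\ell_1,\dots,\ell_n)^\top$. The pair $(L,f)$ can be prescribed freely, and
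$$C=\sum_{a=1}^N\nabla f_a\nabla f_a^\top,\qquad \Sigma=\sum_{a=1}^N(\nabla^2f_a)^2,\qquad \operatorname{Cov}(\partial^\alpha\ell,\partial^\beta\ell)=\partial^\alpha f\cdot\partial^\beta f. \tag{1}$$

### 2.3 Noise Statistics

**Definition 1.** Let $V_1,\dots,V_m$ be linearly independent real symmetric $d\times d$ matrices, with span $\mathcal V$. The *noise statistics* are the functions $e_\mu(\theta)=\operatorname{Tr}[V_\mu C(\theta)]$.

The magnitude corresponds to $V=I$, and the energy along $v$ to $V=vv^\top$. With $\Gamma_\mu(u,v)=\nabla u^\top V_\mu\nabla v$, we have
$$e=e(f)=\sum_a\Gamma(f_a,f_a).$$

**Assumption 1.** The space $\mathcal V$ contains an invertible matrix.

This holds whenever the magnitude can be computed from the statistics. For positive semidefinite $V_\mu$ it is also necessary for recovering $s$. If it fails, the $V_\mu$ share a null vector $v$, and adding any function of $v\cdot\theta$ to $f_1$ leaves $e$ unchanged.

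## 3 Noise Statistics and Nonuniformity

The smallest case already shows both regimes.

**Example 1.** Let $d=2$ and observe the diagonal of $C$, so that $m=2$. For $n=2$, the map $f$ is scalar. Differentiating $C_{jj}=(\partial_jf)^2$ gives
$$C_{12}=C_{11}\frac{\partial_1C_{22}}{\partial_2C_{11}},\qquad \operatorname{Tr}\Sigma=\frac{(\partial_1C_{11})^2+2(\partial_2C_{11})^2}{4C_{11}}+\frac{(\partial_2C_{22})^2}{4C_{22}},$$
wherever the denominators are nonzero. For $n=3$, take $f=\gamma_1(\theta_1)+\gamma_2(\theta_2)$ with unit-speed plane curves $\gamma_j$. Then $C_{11}=C_{22}=1$, while $s$ is the larger of the two absolute curvatures and can be arbitrary.

### 3.1 At Least as Many Statistics as Samples

**Theorem 1.** *Suppose Assumption 1 holds and $n\le m$. For every $r$ there are an integer $K$ and real polynomials $R_0$ and $R_{\alpha\beta}$, depending only on $r$, $n$ and the $V_\mu$, such that every family satisfies*
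$$R_0(j^Ke)\,\operatorname{Cov}(\partial^\alpha\ell,\partial^\beta\ell)=R_{\alpha\beta}(j^Ke),\qquad 1\le|\alpha|,|\beta|\le r, \tag{2}$$
*at every point. Moreover, $R_0(j^Ke)$ is a nonzero polynomial in the derivatives of the losses.*

**Remark 1.** The proof is in Appendices A.1–A.3. Taking $r=2$ gives rational formulas for $C$ and $\Sigma$. The condition $R_0\ne0$ can be checked from the observations, and where it holds the recovery is locally Lipschitz. At a single point, $C$ has on the order of $d\min(n,d)$ degrees of freedom. That $n$ functions suffice reflects the integrability of gradient fields.

**Theorem 2.** *Suppose Assumption 1 holds and $n\le m$. For a residual set of families in $C^\infty(\Theta,\mathbb R^n)$, any other family of $n$ smooth losses with the same statistics on $\Theta$ satisfies $\tilde f=Uf+c$, with $U$ a constant orthogonal matrix and $c$ a constant vector.*

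The proof is in Appendix A.4. The ambiguity cannot be removed, since $Uf+c$ has the same GCM as $f$.

### 3.2 Fewer Statistics than Samples

**Theorem 3.** *Let $n>m$. There is a proper algebraic subset $Z\subset\mathbb R^m$, depending only on the $V_\mu$, with the following property. Take any family, any $\theta^*$ with $e(\theta^*)\notin Z$, and any $s_0>0$. Then another family of $n$ smooth losses has the same mean $L$, the same Taylor series of $e$ at $\theta^*$, and $\tilde s(\theta^*)>s_0$.*

*If the losses are real analytic and the $V_\mu$ are diagonal, the statistics can be made equal on a neighborhood of $\theta^*$.*

**Remark 2.** The proof is in Appendix A.5. An exceptional set is needed. At an interpolating minimum all per-sample gradients vanish, so $e(\theta^*)=0$ and $\nabla^2\operatorname{Tr}C(\theta^*)=2\Sigma(\theta^*)$ for every $n$. Theorem 3 shows that this identity has no counterpart at a typical point of the trajectory or at a typical non-interpolating minimum.

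## 4 Consequences for Optimization

**Summaries Used in Practice.** Every row of Table 1 satisfies Assumption 1. Optimizers usually track uncentered moments, which carry the same information once $L$ is known.

| Observed statistics | $s$ is generically determined if and only if |
|---|---|
| Magnitude alone | never, for $n\ge2$ |
| Magnitude and $k$ directional energies, all independent | $n\le k+1$ |
| Magnitude in each of $k$ layers | $n\le k$ |
| Diagonal of $C$, as in Adam | $n\le d$ |
| Row and column variance sums of a $p\times q$ weight, as in Adafactor | $n\le p+q-1$ |
| Both Kronecker factors, as in Shampoo | $n\le\binom{p+1}2+\binom{q+1}2-1$ |

Table 1: Thresholds for recovering $s$ from the derivatives of the statistics at a point.

**Linear Stability.** Write $H_i=\nabla^2\ell_i(\theta^*)$ and $H=\nabla^2L(\theta^*)$. Mean-square linear stability of SGD with learning rate $\eta$ is governed by the operator (Ma and Ying 2021)
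$$X\mapsto(I-\eta H)X(I-\eta H)+\frac{\eta^2\hat\alpha}{n}\sum_i(H_i-H)X(H_i-H).$$
For $n\le m$, Theorem 1 recovers this operator from $L$ and the statistics. The operator is self-adjoint, and its Rayleigh quotient at $I$ is at least $\eta^2\hat\alpha s^2/d$. For $n>m$, Theorem 3 therefore supplies a matching family that is unstable at any prescribed learning rate.

**A Network Example.** Train only $\theta$ in $\sum_{j\le w}a_j\tanh(u_j\cdot x+v_j\cdot\theta+b_j)$, with squared loss and $n\le m$ distinct inputs $x_i$.

As $(u,v,b)$ varies, the jets of one neuron at $\theta=0$ span all $n$-tuples of jets of any fixed order. Indeed, a linear relation would give $\sum_ic_{i\alpha}\tanh^{(|\alpha|)}(u\cdot x_i+b)=0$ for each $\alpha$. When $u$ separates the inputs, these terms have different complex poles in $b$, so all $c_{i\alpha}$ vanish.

Thus for large $w$ all loss jets with positive values occur, and $R_0(j^Ke)$ is a nonzero analytic function of $\theta$ and the frozen weights. For almost all frozen weights it is nonzero on a dense set of $\theta$. By continuity, any smooth family of $n$ losses with the same statistics has the same $C$ and $\Sigma$ everywhere.

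## 5 Discussion and Conclusion

Passing from Hessians to gradient noise generically loses no information about nonuniformity, provided one keeps as many statistics as there are samples. With one statistic fewer, the loss of information is unbounded. Two issues remain open.

**The Cost of Recovery.** Theorem 1 is an identifiability result. We give neither a useful bound on $K$ nor an efficient way to evaluate (2).

**Particular Architectures.** We have not checked that $R_0\not\equiv0$ for networks with all weights trained, whose symmetries make them non-generic. Conversely, the competitors in Theorem 3 are arbitrary smooth losses, and knowing the architecture may allow recovery from fewer statistics.

## References

Arbarello, E.; Cornalba, M.; Griffiths, P.; and Harris, J. 1985. *Geometry of Algebraic Curves I*. Springer.

Barvinok, A. 1995. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13.

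Berger, E.; Bryant, R.; and Griffiths, P. 1983. The Gauss equations and rigidity of isometric embeddings. *Duke Math. J.*, 50.

Connelly, R. 2005. Generic global rigidity. *Discrete Comput. Geom.*, 33.

D'Ambra, G.; De Leo, R.; and Loi, A. 2011. Partially isometric immersions and free maps. *Geom. Dedicata*, 151.

Fioresi, R.; Chaudhari, P.; and Soatto, S. 2019. A geometric interpretation of stochastic gradient descent using diffusion metrics. arXiv:1910.12194.

Gortler, S.; Healy, A.; and Thurston, D. 2010. Characterizing generic global rigidity. *Amer. J. Math.*, 132.

Gromov, M. 2017. Geometric, algebraic, and analytic descendants of Nash isometric embedding theorems. *Bull. Amer. Math. Soc.*, 54.

Gromov, M.; and Rokhlin, V. 1970. Embeddings and immersions in Riemannian geometry. *Russian Math. Surveys*, 25(5).

Han, Q.; and Lewicka, M. 2023. Isometric immersions and applications. arXiv:2310.02566.

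Harris, J. 1992. *Algebraic Geometry: A First Course*. Springer.

Ma, C.; and Ying, L. 2021. On linear stability of SGD and input-smoothness of neural networks. In *NeurIPS*.

Nash, J. 1956. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63.

Pataki, G. 1998. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23.

Wang, M.; and Wu, L. 2023. A theoretical analysis of noise geometry in stochastic gradient descent. arXiv:2310.00692.

Wu, L.; Ma, C.; and E, W. 2018. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. In *NeurIPS*.

Zhang, Y.; Yang, N.; and Tu, Y. 2026. On the superlinear relationship between SGD noise covariance and loss landscape curvature. arXiv:2602.05600.

Zhou, Y.; Wu, P.; Wang, L.; Fu, Z.; and Yang, F. Beyond sharpness: The role of nonuniformity in generalization.

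## Appendix A

In A.1–A.3 we take $N=m-1$ until the last step, and change basis so that $V_1$ is invertible. Maps $f:\mathbb C^d\to\mathbb C^N$ are entire, products are bilinear, and $f_0=1$. A property is *generic* if it holds wherever some nonzero polynomial in the Taylor coefficients of $f$ at $0$ does not vanish.

Define the space of polynomials
$$\Pi=\operatorname{span}\{1,\ z_1,\dots,z_d,\ z^\top V_1z,\dots,z^\top V_mz\},\qquad \dim\Pi=d+m+1,$$
and let $\Pi^k$ be the span of its $k$-fold products. The space $\Pi^k$ is closed under translation and differentiation, and contains all polynomials of degree at most $k$. A *$\Pi^k$-operator* is a differential operator $\sum_ia_i(\theta)p_i(\partial)$ with $p_i\in\Pi^k$ and holomorphic $a_i$. Its *value* at $\theta$ is $\sum_ia_i(\theta)p_i\in\Pi^k$.

### A.1 Linear Equations Determined by the Statistics

We first construct linear equations shared by all maps with the same statistics. This adapts the use of equilibrium stresses for finite frameworks (Connelly 2005; Gortler, Healy, and Thurston 2010). The jet count follows Gromov and Rokhlin (1970).

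**Lemma 1.** *There are linear differential operators $B_\mu[e]$, with coefficients polynomial in the derivatives of $e$, such that*
$$\sum_\mu B_\mu[e(f)]\,\Gamma_\mu(f_a,v)=0\quad\text{for all }f,\ v,\ a, \tag{3}$$
*and $B[e(f)]\neq0$ for some polynomial map $f$.*

*Proof.* Put $h=dN$. The derivatives $\partial^\alpha e_\mu$ with $|\alpha|<h$ number $m\binom{d+h-1}{d}=N\binom{d+h}{d}$. They are polynomials in the $N\binom{d+h}{d}-N$ derivatives of $f$ of orders $1,\dots,h$. Hence they satisfy a nonzero polynomial relation $Q$, which we choose of least degree. Set
$$B_\mu[e]=\sum_\alpha\frac{\partial Q}{\partial(\partial^\alpha e_\mu)}\,\partial^\alpha .$$
Replacing $f_a$ by $f_a+tv$ in the relation and differentiating at $t=0$ gives (3). Some partial derivative of $Q$ is a nonzero polynomial, and by minimality it is not a relation. ∎

Let $*$ denote the formal transpose. For a holomorphic germ $\varphi$, define
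$$A_\varphi[e]\,u=\sum_\mu\nabla\cdot\big((B_\mu[e]^*\varphi)\,V_\mu\nabla u\big).$$
This is a $\Pi$-operator, and its coefficients involve derivatives of $e$ of order less than $2h$. Transposing (3), viewed as an operator acting on $v$, gives
$$A_\varphi[e(f)]\,f_a=0\qquad(0\le a\le N). \tag{4}$$

### A.2 An Exponential Family

We use the general position theorem in the following form. Let $X\subset\mathbb P^{d+m}$ be an irreducible complex variety of dimension $d$, contained in no hyperplane. Then a general $m$-plane meets $X$ transversally in at least $m+1$ points, any $m+1$ of which are linearly independent. The case of curves is in Arbarello et al. (1985, Ch. III, §1), and Harris (1992, Prop. 18.10) reduces the statement to that case.

**Lemma 2.** *For every $r$ there are $k\ge r$ and points $\lambda_0=0,\lambda_1,\dots,\lambda_N\in\mathbb C^d$ with the following properties. Write $E=\{q\in\Pi:q(\lambda_a)=0\text{ for all }a\}$ and $f^\circ_a=\exp(\lambda_a\cdot\theta)$.*

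*(a) $\dim E=d+1$, and $\Pi^kE$ has codimension $m$ in $\Pi^{k+1}$.*

*(b) The $m\times N$ matrix $M_{\mu a}(\xi)=\lambda_a^\top V_\mu(\xi-\lambda_a)$ has rank $N$ over $\mathbb C(\xi)$. Let $\omega(\xi)$ be its vector of signed maximal minors, divided by their greatest common divisor. Then the polynomials*
$$q_\xi(z)=\sum_\mu\omega_\mu(\xi)\,z^\top V_\mu(z-\xi),\qquad \xi\in\mathbb C^d,$$
*span $E$.*

*(c) The $k$-jets at $0$ of $\Gamma_1(f^\circ_a,f^\circ_b)$, $1\le a\le b\le N$, are linearly independent.*

*Proof.* We first let all $m$ points vary, and translate $\lambda_0$ to $0$ at the end.

For (a), let $X$ be the projective closure of the image of $z\mapsto[1:z:(z^\top V_\mu z)_\mu]$. The degree-$k$ part of its homogeneous coordinate ring is $\Pi^k$. A general $m$-plane meets $X$ only in the image of $\mathbb C^d$. Choose $m$ of the intersection points. By general position, their span meets $X$ in exactly these $m$ reduced points. That span is cut out by $E$, so $\Pi^{k+1}/\Pi^kE$ has dimension $m$ for all large $k$.

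Fix such a $k\ge\max(r,N^2)$. Whenever $\dim E=d+1$, evaluation at the points shows that the codimension is at least $m$. Hence (a) holds on a nonempty Zariski open set of tuples.

For (c), it suffices that after translation the sums $\lambda_a+\lambda_b$, $1\le a\le b\le N$, be distinct and that $\lambda_a^\top V_1\lambda_b\ne0$. One then restricts to a general line and uses a Vandermonde determinant. This is again a nonempty Zariski open condition.

For (b), let $Y_c$ be the span of $1$ and the polynomials $(z-c)^\top V_\mu(z-c)$. It has dimension $m+1$. Consider the condition

> (∗) $E$ contains a quadric $q$ with invertible quadratic part and center $c$, and evaluation at the $m$ points maps $Y_c$ onto $\mathbb C^m$.

This condition is open in the Euclidean topology, because $E$ and the center vary continuously. To see that it can be satisfied, take $q=z^\top V_1z-1$. By homogeneity, the only members of $Y_0$ vanishing on $\{q=0\}$ are multiples of $q$. So some $m$ points of $\{q=0\}$ satisfy (∗).

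Choose a tuple satisfying all three conditions, and translate it. The members of $Y_c$ vanishing at $0$ are the polynomials $z^\top V(z-2c)$ with $V$ in the complex span of the $V_\mu$. Thus $Y_c\cap E$ is identified with the left kernel of $M(2c)$, and (∗) says that $M(2c)$ has rank $N$.

Every $q'\in E$ close to $q$ has a center $c'$ close to $c$. There $M(2c')$ has rank $N$ and $\omega(2c')\ne0$, so $q'$ is a multiple of $q_{2c'}$. All $q_\xi$ lie in $E$ because $\omega M=0$, and we conclude that they span $E$. ∎

### A.3 Proof of Theorem 1

**Step 1: there are enough equations.** We claim that there are germs $\varphi_0,\dots,\varphi_d$ at $0$ such that, for generic $f$, the values of $A_{\varphi_j}[e(f)]$ at $0$ are independent.

Take $f^1$ with $B[e(f^1)]\ne0$, and set $f^t=f^\circ+t(f^1-f^\circ)$. Then $B[e(f^t)]$ is a nonzero polynomial in $t$. Let $t^\nu B^\circ$ be its lowest nonzero term. By (3),
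$$\sum_\mu B^\circ_\mu\Gamma_\mu(f^\circ_a,v)=0.$$
Taking $v=\exp((\xi-\lambda_a)\cdot\theta)$ shows that the full symbol of $B^\circ$ satisfies $B^\circ(\theta,\xi)M(\xi)=0$.

The left kernel of $M$ has rank one, and the entries of $\omega$ have no common factor. Therefore $B^\circ(\theta,\xi)=\kappa(\theta,\xi)\omega(\xi)$ with $\kappa\ne0$ polynomial in $\xi$. The coefficients of $\kappa$ are linear in those of $B^\circ$, hence entire. As operators, $B^\circ_\mu=\kappa\circ\omega_\mu(\partial)$.

Choose $\theta^0$ where the principal symbol of $\kappa$ is a nonzero polynomial. For each $\xi$, the Cauchy–Kovalevskaya theorem gives a germ $\varphi$ at $\theta^0$ with $\kappa^*\varphi=\exp(-\xi\cdot\theta)$. Then $B_\mu^{\circ*}\varphi=\omega_\mu(\xi)\exp(-\xi\cdot\theta)$, and so
$$A_\varphi[e(f^t)]=t^\nu\big(\exp(-\xi\cdot\theta)\,q_\xi(\partial)+O(t)\big).$$
By Lemma 2(b), some $d+1$ of these operators have independent values at $\theta^0$ for small $t\ne0$. Translate $\theta^0$ to $0$. The corresponding minor is a polynomial in the jet of $f$, and we have found a map at which it is nonzero. This proves the claim.

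**Step 2: the equations have few solutions.** The quadrics $z^\top V_\mu z$ may have common zeros, so we count derivatives using the spaces $\Pi^k$ rather than by their order.

Write $\Pi=E\oplus\Pi'$. The map $p\mapsto(p(\partial)f_a(0))_{a=0}^N$ from $\Pi'$ to $\mathbb C^m$ is invertible for $f=f^\circ$, hence generically. For such $f$ and for $\theta$ near $0$, the space
$$E_f(\theta)=\{p\in\Pi:\ p(\partial)f_a(\theta)=0,\ 0\le a\le N\}$$
has dimension $d+1$. Each $q\in E$ determines a unique $\Pi$-operator $P_q$ with values in $(q+\Pi')\cap E_f(\theta)$. Its coefficients are rational in $j^2f(\theta)$, and $P_q=q(\partial)$ when $f=f^\circ$.

For $D\in\Pi^k$, the Leibniz rule shows that $D(\partial)\circ P_q$ is a $\Pi^{k+1}$-operator. Let $I_f\subset\Pi^{k+1}$ be the span of the values at $0$ of all these operators. They depend rationally on a finite jet of $f$, without a pole at $f^\circ$, and $I_{f^\circ}=\Pi^kE$. By Lemma 2(a), $I_f$ has codimension at most $m$ for generic $f$.

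The $m$ functionals $p\mapsto p(\partial)f_a(0)$ are independent and vanish on $I_f$, so they span its annihilator. Now suppose $j^{2k}(P_qu)(0)=0$ for all $q\in E$. Then $p\mapsto p(\partial)u(0)$ vanishes on $I_f$, and consequently
$$j^{k+1}u(0)\in\operatorname{span}\{j^{k+1}f_a(0):0\le a\le N\}. \tag{5}$$

**Step 3: uniqueness.** Let $f$ be generic, let $K=2k+2h$, and let $\tilde f$ be any map with $j^Ke(\tilde f)(0)=j^Ke(f)(0)$. Applying (4) to $\tilde f$ gives
$$A_{\varphi_j}[e(f)]\,\tilde f_a=\big(A_{\varphi_j}[e(f)]-A_{\varphi_j}[e(\tilde f)]\big)\tilde f_a,$$
and the right side has zero $2k$-jet at $0$.

By (4) and Step 1, the values of the $A_{\varphi_j}[e(f)]$ form a basis of $E_f(\theta)$ near $0$. Each $P_q$ is therefore a combination of these operators with holomorphic coefficients, and (5) applies to $u=\tilde f_a$. We obtain
$$\tilde f=Uf+c+O(|\theta|^{k+2})$$
for a constant matrix $U$. Comparing the first statistics gives
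$$\sum_{a,b}(U^\top U-I)_{ab}\,\Gamma_1(f_a,f_b)=O(|\theta|^{k+1}).$$
The independence in Lemma 2(c) holds generically, so $U^\top U=I$. Hence $f$ and $\tilde f$ have the same products $\partial^\alpha f(0)\cdot\partial^\beta f(0)$ for $1\le|\alpha|,|\beta|\le r$.

If $n<m$, append to both maps the same $m-n$ polynomial components, chosen so that the polynomial defining genericity does not vanish identically in $f$. Applying the result to the extended maps and subtracting the added components gives the same conclusion.

**Step 4: rationality.** On a space of jets of sufficiently high order, put $\pi(f)=j^Ke(f)(0)$ and let $G(f)$ list the products above. By Step 3, $G$ is constant on the fibers of $\pi$ within a dense Zariski open set $\mathcal U$.

The projection from the closure of $(\pi,G)(\mathcal U)$ to the closure of $\pi(\mathcal U)$ is thus injective on a dense open set. In characteristic zero, such a map is birational (Harris 1992, Lecture 7). Clearing denominators gives a polynomial identity $R_0(\pi)G=R(\pi)$ with $R_0\circ\pi\not\equiv0$. On real jets, either its real part or its imaginary part has the same property. Applying this to Taylor polynomials and using (1) proves (2). ∎

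### A.4 Proof of Theorem 2

Take $r=3$. At each point of a countable dense subset of $\Theta$, the condition $R_0(j^Ke)\ne0$ is open and dense in the space of families.

Among $N\times(d+\binom{d+1}2)$ matrices, those of rank below $N$ have codimension $d+\binom{d+1}2-N+1>d$. By Thom's transversality theorem, for a residual set of families the first and second derivatives of $f$ span $\mathbb R^N$ at every point.

Take a family with all these properties, and a second family with the same statistics. By (2) and continuity, their derivatives of orders $1$ to $3$ have equal Gram matrices everywhere. So there is a unique orthogonal $U(\theta)$ with $\partial^\alpha\tilde f=U\partial^\alpha f$ for $1\le|\alpha|\le3$. It is smooth by the spanning property. Differentiating the identities with $|\alpha|\le2$ gives $(\partial_jU)\partial^\alpha f=0$. Hence $U$ is constant, and so is $\tilde f-Uf$. ∎

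### A.5 Proof of Theorem 3

We work over $\mathbb R$ and put $\theta^*=0$. It suffices to construct a centered loss map with $m$ components, since we can pad it with zeros.

For $1\le\rho\le d$, define $\Phi_\rho(\lambda_1,\dots,\lambda_\rho)=(\sum_a\lambda_a^\top V_\mu\lambda_a)_\mu$. By the semialgebraic Sard theorem, the critical values of these maps lie in a proper algebraic set $Z$, which contains $0$. Let $y=e(0)\notin Z$.

**Step 1: the first derivatives.** We use the extreme point argument of Barvinok (1995) and Pataki (1998). The convex set $\{G\succeq0:\operatorname{Tr}V_\mu G=y_\mu\text{ for all }\mu\}$ is closed, contains $C(0)$ and contains no line. It therefore has an extreme point $\sum_{a\le\rho}\lambda_a\lambda_a^\top$ with independent $\lambda_a$.

By extremality, $V\mapsto(\lambda_a^\top V\lambda_b)$ maps $\mathcal V$ onto the symmetric $\rho\times\rho$ matrices. Hence the $\lambda_a$ are independent as functionals on $W=\mathcal V\xi$ when $\xi=\lambda_1$, and so for generic $\xi$. Choose such a unit vector $\xi$ that also maximizes $p=\dim\mathcal V\xi$.

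Complete the $\lambda_a$ to a basis of $W^*$ with $p-\rho$ very short vectors. Since $y$ is a regular value of $\Phi_\rho$, a small adjustment of the first $\rho$ vectors compensates for the added ones. We obtain $\lambda_1,\dots,\lambda_p$ that restrict to a basis of $W^*$ and satisfy $\Phi_p(\lambda)=y$.

Rotate coordinates so that $\xi$ is the first unit vector. Choose the basis of $\mathcal V$ so that $V_1\xi,\dots,V_p\xi$ span $W$ and $V_\mu\xi=0$ for $\mu>p$. Then
$$\operatorname{range}V_\mu\subseteq W\qquad(\mu>p). \tag{6}$$
Indeed, if $V_\mu\zeta\notin W$, then $\dim\mathcal V(\xi+t\zeta)>p$ for small $t\ne0$.

**Step 2: the linearized problem.** Let $F=(F_1,\dots,F_m)$ be formal power series. Below, $a\le p<b$. Suppose the matrix $J=(\nabla F_a^\top V_\mu\xi)_{\mu,a\le p}$ is invertible at $0$. There are then unique series $c_{ab}$ such that
$$z_b=\nabla F_b-\sum_ac_{ab}\nabla F_a$$
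is orthogonal to $W$. Put $T_{\mu b}=\sum_a\Gamma_\mu(F_a,c_{ab})$. Call $F$ *regular* if the block $(T_{\mu b}(0))_{\mu,b>p}$ is also invertible. This is an open condition on the 2-jet.

Give $\theta_1$ weight 3 and the other variables $\theta'$ weight 1. The weight of a series is the least weight of its monomials. We claim that for regular $F$, and $g$ of weight at least $j$, the system
$$\sum_{i=1}^m\Gamma_\mu(F_i,w_i)=g_\mu\qquad(1\le\mu\le m) \tag{7}$$
has a solution $w$ of weight at least $j$.

As in Nash (1956), a substitution makes part of the system algebraic. With $w_a=v_a-\sum_bc_{ab}w_b$, the system becomes
$$\sum_a\Gamma_\mu(F_a,v_a)+\sum_bz_b^\top V_\mu\nabla w_b-\sum_bT_{\mu b}w_b=g_\mu .$$
The middle sum never contains $\partial_1w_b$. For $\mu>p$ it vanishes by (6), and the first sum contains no $\partial_1v_a$. These equations therefore express the $w_b$ through $g$ and first $\theta'$-derivatives of $v$.

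The equations with $\mu\le p$ then read $\partial_1v=Dv+g'$. Here $D$ involves at most two derivatives, all in $\theta'$, and $g'$ has weight at least $j-1$. Integration from $\theta_1=0$ raises weight by 3. So
$$v=\sum_{i\ge0}(\partial_1^{-1}D)^i\partial_1^{-1}g'$$
converges formally and has weight at least $j+2$. The claim follows, and it has two consequences.

(i) On polynomial maps of degree at most 7, the map $\Psi(F)=j^6e(F)(0)$ is a submersion at every regular $F$.

(ii) If $F$ is regular and $e(F)$ agrees with a series $\hat e$ through degree 6, then $e(\hat F)=\hat e$ for some series $\hat F$ with the same 2-jet as $F$.

To see (ii), suppose the error has weight at least $j\ge7$, and solve (7) with $g=(\hat e-e(F))/2$. The correction $w$ has no terms of degree at most 2, so $F+w$ is regular. The new error is $-e(w)$, of weight at least $2(j-3)>j$. Iterating gives $\hat F$.

**Step 3: a curved map with constant statistics.** For a unit vector $l$, the map
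$$u\mapsto\big(u+(\sin(l\cdot u)-l\cdot u)\,l,\ \ 1-\cos(l\cdot u)\big)$$
is an isometric immersion into one more dimension. Composing $m-p$ such maps gives, for any unit vectors $l_b\in\mathbb R^p$, an isometric immersion $\iota:\mathbb R^p\to\mathbb R^m$ with
$$\iota(u)=\big(u,\ (\tfrac12(l_b\cdot u)^2)_{b>p}\big)+O(|u|^3).$$
Set $F(\theta)=\iota(\lambda_1\cdot\theta,\dots,\lambda_p\cdot\theta)$. Then $e(F)\equiv y$, the matrix $J(0)$ is invertible, and
$$T_{\mu b}(0)=\zeta_b^\top V_\mu\zeta_b,\qquad \zeta_b=\sum_a(l_b)_a\lambda_a.$$

By (6), any combination of the $V_\mu$ with $\mu>p$ kills $W^\perp$. It is therefore determined by its quadratic form on the complementary space $\operatorname{span}(\lambda_a)$. So the $l_b$ can be chosen to make $F$ regular.

If $m>p$, then $\nabla^2F(0)\ne0$. If $m=p$, then $F$ is linear, and (7) with $g=0$ imposes $md$ conditions on the $m\binom{d+1}2$ coefficients of a homogeneous quadratic $w$. Since $d\ge2$, there is a nonzero solution, and by (i) it is tangent to the manifold $\Psi^{-1}(y)$. In both cases $\Psi^{-1}(y)$ contains a regular point $F^\star$ with $\nabla^2F^\star(0)\ne0$.

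**Step 4: rescaling.** As $\varepsilon\to0$, the 6-jet of $e(\varepsilon\theta)$ tends to that of the constant $y$. By (i) and (ii), there are series $F^\varepsilon$ with $e(F^\varepsilon)(\theta)=e(\varepsilon\theta)$ whose 2-jets tend to that of $F^\star$. The series
$$\tilde f(\theta)=\varepsilon F^\varepsilon(\theta/\varepsilon)$$
satisfies $e(\tilde f)=e$, and its Hessian at $0$ is $\varepsilon^{-1}\nabla^2F^\varepsilon(0)$. Borel's lemma realizes it as a smooth map. The losses $L+\sqrt n\,(O\tilde f)_i$ have mean $L$, and by (1), $\tilde s(0)\to\infty$ as $\varepsilon\to0$.

Finally, suppose the $V_\mu$ are diagonal and $e$ is analytic. Then $p=m$, as one sees by taking a vector with no zero entry. Since $J(0)$ is invertible, the equations $e(F)(\theta)=e(\varepsilon\theta)$ can be solved analytically for $\partial_1F$. Apply the Cauchy–Kovalevskaya theorem, with data on $\theta_1=0$ given by the quadratic Taylor polynomial of $F^\varepsilon$. The solution has the same 2-jet as $F^\varepsilon$, because the equation determines that jet from the data. Rescaling and cutting off gives equality of the statistics near $0$. ∎
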